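# Near-Optimal $H_\infty$ Output-Feedback Synthesis in Polynomial Time Without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of continuous-time full-order dynamic output-feedback $H_\infty$ control. The optimal cost need not be attained, and recent guarantees for policy search and convex lifting rely on a compact set or an exact feasibility oracle. We prove that, for every stabilizable and detectable plant with rational data, an $\varepsilon$-optimal stabilizing controller can be computed from the model in time polynomial in its bit length $\ell$ and in $\log(1/\varepsilon)$. No rank conditions are needed, and zeros on the imaginary axis or at infinity are allowed. The proof shows that, for a plant of order $n$, the convex lift has strictly feasible $\varepsilon$-optimal points of norm at most $2^{\mathrm{poly}(\ell)}\varepsilon^{-O(n)}$. Two lower bounds complement this result. For an explicit stable singular plant and $\varepsilon\le1/(44n)$, every realization of a full-order $\varepsilon$-optimal controller has norm at least $(2\varepsilon)^{-n/3}/(3n)-1$, so full-order policy search with bounded steps needs exponentially many iterations. Deciding lifted feasibility exactly is at least as hard as the sum-of-square-roots problem.

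## I. Introduction

Direct policy search tunes the parameters of a controller by descending on its closed-loop cost. Its global convergence for the linear-quadratic regulator [2] has prompted a broad study of the landscapes of classical control problems. For example, full-order linear-quadratic-Gaussian control is now known to have no spurious local minima [3].

In $H_\infty$ control the cost is also nonsmooth. For state feedback, Guo and Hu [4] proved global convergence, and Wang and Tang [5] bounded the number of evaluations needed to reach a given value gap. For dynamic output feedback, nondegenerate Clarke-stationary controllers are globally optimal [6], a fact explained by extended convex lifting [7]. Soleymani and Jaillet [1] made this theory quantitative in two ways. They bounded suboptimality by the stationarity residual on compact slices of the lift, and they recovered an $\varepsilon$-optimal controller from logarithmically many feasibility-oracle calls.

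Neither guarantee determines the cost of global optimization. When the infimum is not attained, a slice may have to grow as $\varepsilon\downarrow0$ in order to contain an $\varepsilon$-optimal point. The same growth governs the oracle, since polynomial-time methods for linear matrix inequalities (LMIs) need an a priori bound on a solution. Convexity alone gives no adequate bound: some LMIs have only solutions of doubly exponential magnitude [8]. A similar obstruction occurs in control, where stabilizing static output-feedback gains can be too long to write down in polynomial time [9].

Our main message is that near-optimal full-order $H_\infty$ controllers can be exponentially large, but never need more than polynomially many bits. We make four contributions. The first two apply to all stabilizable and detectable rational plants.

1. We bound the size and feasibility margin of an $\varepsilon$-optimal lifted point (Theorem 11). This also gives a global suboptimality bound on the exact slice of [1] without assuming attainment.
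2. We compute an $\varepsilon$-optimal stabilizing controller, with a certificate, in deterministic polynomial time in the Turing model (Theorem 13).
3. We prove that the exact feasibility problems of [1] are sum-of-square-roots hard, even for regular plants (Theorem 14).
4. We exhibit plants on which full-order policy search with bounded steps needs exponentially many iterations, and on which any slice reaching near-optimality from a fixed starting point has an exponentially large constant (Theorem 15 and Corollary 16).

*Relation to classical $H_\infty$ synthesis:* A plant is regular if its feedthrough matrices satisfy the usual rank conditions and it has no imaginary-axis zeros. Synthesis then reduces to Riccati equations [10]. Stoorvogel [11] and Scherer [12] characterized solvability for singular plants, and the LMI conditions of [13], [14] hold in general. These works do not bound bit complexity. Waki, Sebe and Ebihara [15], [16] showed how plant zeros make these LMIs degenerate and simplified them accordingly. Sturm's general error bound [17] covers degenerate LMIs, but its exponent can be exponentially small and its constant is unspecified. To our knowledge, no polynomial-time guarantee has been proved at the generality considered here.

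## II. Problem Definition

### A. Dynamic output-feedback $H_\infty$ policy search

The plant has state $x\in\mathbb R^n$ and performance output $z_p$:
$$
\dot x=Ax+B_1w+B_2u,\qquad z_p=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w .
$$
A full-order controller has state $\xi\in\mathbb R^n$:
$$
\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi+D_Ky,\qquad K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix}.
$$
Let $\mathcal C$ be the set of internally stabilizing $K$. Let $J(K)$ be the closed-loop $H_\infty$ norm from $w$ to $z_p$, and put $J^\star=\inf_{\mathcal C}J$. Allowing higher-order controllers does not change $J^\star$ [13]. We call $K\in\mathcal C$ *$\varepsilon$-optimal* if $J(K)\le J^\star+\varepsilon$.

Controllers and lifted points carry the Frobenius norm, and other matrices carry the operator norm. The pseudoinverse of $B$ is $B^+$. We assume the following throughout.

**Assumption 1.** The plant matrices are rational, $(A,B_2)$ is stabilizable, and $(C_2,A)$ is detectable.

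The last two conditions say exactly that $\mathcal C\ne\varnothing$.

### B. The extended convex lift

Write the lifted variable as $z=(X,Y,\Theta,\gamma)$, where $X,Y\in\mathbb S^n$ and $\Theta=\begin{bmatrix}M&H\\F&L\end{bmatrix}$. The affine maps defining the lift of [1], [6] are
$$
\mathcal W(X,Y)=\begin{bmatrix}X&I\\I&Y\end{bmatrix},\qquad
\mathcal M(z)=\mathcal M_0(X,Y,\gamma)+\mathcal U^\top\Theta\mathcal V+\mathcal V^\top\Theta^\top\mathcal U,
$$
where
$$
\mathcal M_0=\begin{bmatrix}
AX+XA^\top&A&B_1&XC_1^\top\\
A^\top&YA+A^\top Y&YB_1&C_1^\top\\
B_1^\top&B_1^\top Y&-\gamma I&D_{11}^\top\\
C_1X&C_1&D_{11}&-\gamma I
\end{bmatrix},
$$
$$
\mathcal U=\begin{bmatrix}0&I&0&0\\B_2^\top&0&0&D_{12}^\top\end{bmatrix},\qquad
\mathcal V=\begin{bmatrix}I&0&0&0\\0&C_2&D_{21}&0\end{bmatrix}.
$$
Let $\mathcal F=\{z:\mathcal W\succ0,\ \mathcal M\preceq0\}$ and $\mathcal F_{\rm str}=\{z\in\mathcal F:\mathcal M\prec0\}$. The controller associated with $z$ in the identity gauge is
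$$
K_I(z)=\begin{bmatrix}I&0\\YB_2&I\end{bmatrix}^{-1}
\begin{bmatrix}L&F\\H&M-YAX\end{bmatrix}
\begin{bmatrix}I&C_2X\\0&I-YX\end{bmatrix}^{-1}. \tag{1}
$$

**Proposition 2** ([14]; see also [1, Sec. V]). *If $z\in\mathcal F_{\rm str}$, then $K_I(z)\in\mathcal C$ and $J(K_I(z))<\gamma(z)$. Every $\gamma>J^\star$ is the level of a point of $\mathcal F_{\rm str}$. Every $z\in\mathcal F$ has $\gamma(z)\ge J^\star$.*

The first two statements rest on the strict bounded-real lemma and need no minimality assumption. The third follows by moving $z$ slightly toward a strict point.

### C. Bit-size conventions

Let $\ell$ be the length of the dense binary encoding of the data. The symbol $\kappa$ denotes a number $2^{p(\ell)}\ge1$, where $p$ is a universal polynomial that may change between occurrences. Subscripts mark fixed choices. A product of polynomially many such numbers is again of this form.

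We use two standard arithmetic facts.

- **(A1)** A rational linear system that is solvable over $\mathbb C$ has a rational solution of polynomial bit length. Such solutions, as well as kernels, inverses and pseudoinverses of rational matrices, are computable in polynomial time [18, Ch. 1].
- **(A2)** If $f$ is a nonzero rational polynomial of bit length $b$, its monic rational divisors have bit length $\mathrm{poly}(b)$, and its distinct complex roots are at least $2^{-\mathrm{poly}(b)}$ apart [19, Ch. 10].

## III. Effective rounding for dissipation inequalities

We first show that a feasible dissipation inequality has an approximate solution of controlled size. Fix $E,G\in\mathbb Q^{n\times m}$; in this section $\ell$ is their bit length. Define the adjoint maps
$$
\mathcal L(Z)=EZG^\top+GZE^\top,\qquad \mathcal L^*(X)=E^\top XG+G^\top XE .
$$
With $E_\pm=E\pm G$, we have
$$
2\mathcal L(Z)=E_+ZE_+^\top-E_-ZE_-^\top . \tag{2}
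$$
Let $\mathcal R(\lambda)=E_--\lambda E_+$, and let $d$ be its monic invariant factor of highest degree, with $d=1$ if $\mathcal R=0$. A *boundary zero* is a root of $d$ on the unit circle. The *boundary index* $r\le n$ is the largest multiplicity of a boundary zero, or $0$ if there is none.

**Lemma 3** (Pencil data).

1. *Distinct roots of $d$ are at least $1/\kappa$ apart. Every root off the unit circle is at least $1/\kappa$ from it.*
2. *$\|\mathcal R(\zeta)^+\|\le\kappa$ at every boundary zero $\zeta$.*
3. *There are polynomial matrices $N,T$ of degree at most $2n$, with coefficients of norm at most $\kappa$, such that $\mathcal RN=dT$ and $T\mathcal R=\mathcal R$.*

*Proof.* We may assume $\mathcal R\neq0$. The polynomial $d$ is rational and divides a nonzero minor of $\mathcal R$. By (A2), it has polynomial bit length and separated roots. Suppose $\alpha$ is a root with $1/2\le|\alpha|\le2$ and $|\alpha|\ne1$. Then $\alpha$ and $1/\bar\alpha$ are distinct roots of the product of $d$ and its reversal, and $|\alpha-1/\bar\alpha|\le3\,|1-|\alpha||$. This proves part 1.

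For part 2, let $k=\operatorname{rank}\mathcal R(\zeta)\ge1$; the case $k=0$ is trivial. Let $g(\lambda)$ be the sum of the principal $k\times k$ minors of $\lambda\mathcal R(1/\lambda)^\top\mathcal R(\lambda)$. This is a rational polynomial of polynomial bit length, and $|g(\zeta)|>0$ is the product of the squared nonzero singular values of $\mathcal R(\zeta)$. By (A2) applied to $gd$, each root of $g$ is at least $1/\kappa$ from $\zeta$, so $|g(\zeta)|\ge1/\kappa$. Since all singular values are at most $\kappa$, the nonzero ones are at least $1/\kappa$.

For part 3, put $\mathcal R$ in Kronecker form over $\mathbb C$. The inverse of a finite Jordan block becomes polynomial after multiplication by $d$. Every other block has a polynomial left or right inverse of degree at most $n$. Assembling these inverses gives a rational matrix function $B$ with $\mathcal RB\mathcal R=\mathcal R$, such that $N=dB$ and $T=\mathcal RB$ are polynomial of degree at most $2n$. The two required identities thus have a solution. They are rational linear equations in the coefficients of $N$ and $T$, so (A1) supplies a solution of the stated size. ∎

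The next estimate is a weak form of an inequality of Davies and Simon [20].

**Lemma 4** (Resolvent of a contraction). *Let $\Gamma\in\mathbb C^{k\times k}$, $\|\Gamma\|\le1$ and $|\zeta|=1$. If all eigenvalues of $\Gamma$ are at least $\delta>0$ from $\zeta$, then $\|(\Gamma-\zeta I)^{-1}\|\le2k/\delta$.*

*Proof.* Take $\Gamma$ upper triangular. The matrix $I-\bar\zeta\Gamma$ has positive semidefinite Hermitian part, and hence so does its triangular inverse $B$. The diagonal entries of $B$ have modulus at most $1/\delta$. Its entries above the diagonal are entries of $B+B^*\succeq0$, so they have modulus at most $2/\delta$. ∎

We now round approximate solutions of the dual inequality to exact ones. The initial factorization follows Rantzer's proof of the Kalman–Yakubovich–Popov lemma [21]. We do not optimize the exponent; the essential point is the size of the constant.

**Theorem 5** (Effective rounding). *Let $\eta\ge0$. Suppose $Z\in\mathbb S^m$ satisfies $Z\succeq0$, $\operatorname{tr}Z\le1$ and $\mathcal L(Z)\succeq-\eta I$. Then there is a real $Z'\succeq0$ with*
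$$
\mathcal L(Z')\succeq0,\qquad \|Z-Z'\|\le\kappa\,\eta^{1/(4r+2)} .
$$

*Proof.* Take $Z'=Z$ if $\eta=0$ and $Z'=0$ if $\eta\ge1$. Otherwise set $\delta=\eta^{1/(2r+1)}<1$.

*Step 1: Factorization.* Let $U=Z^{1/2}$. By (2), $E_-ZE_-^\top\preceq E_+ZE_+^\top+2\eta I$. Douglas's lemma states that $B_aB_a^*\preceq B_bB_b^*$ implies $B_a=B_b\Omega$ for a contraction $\Omega$. Applying it to $E_-U$ and $[E_+U\ \ \sqrt{2\eta}\,I]$ gives
$$
E_-U-E_+U\Gamma=\Delta,\qquad\|\Gamma\|\le1,\qquad\|\Delta\|\le\sqrt{2\eta}. \tag{3}
$$
After multiplying $U$ on the right by a unitary matrix, we may assume that $\Gamma$ is upper triangular, with $UU^*=Z$ and $\|U\|\le1$. Order the diagonal so that the first $k$ entries are exactly those at distance at least $\delta$ from all boundary zeros.

*Step 2: Columns near a boundary zero.* For $j>k$, choose a boundary zero $\zeta$ with $|\Gamma_{jj}-\zeta|<\delta$. Then
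$$
\|\Gamma e_j-\zeta e_j\|^2\le2-2\operatorname{Re}(\bar\zeta\,\Gamma_{jj})\le2\delta .
$$
By (3), the column $u_j=Ue_j$ satisfies
$$
\|\mathcal R(\zeta)u_j\|=\|\Delta e_j+E_+U(\Gamma e_j-\zeta e_j)\|\le\kappa\sqrt\delta .
$$
Let $u_j'$ be the orthogonal projection of $u_j$ onto $\ker\mathcal R(\zeta)$. Lemma 3(2) gives
$$
\|u_j-u_j'\|\le\kappa\sqrt\delta,\qquad E_-u_j'=\zeta E_+u_j' . \tag{4}
$$

*Step 3: The remaining columns.* This step is void if $k=0$. Let $U_1,\Delta_1$ be the first $k$ columns of $U,\Delta$, and let $\Gamma_1$ be the leading $k\times k$ block of $\Gamma$. Triangularity gives $E_-U_1-E_+U_1\Gamma_1=\Delta_1$.

On the Hilbert space $\mathcal H$ of square-summable sequences in $\mathbb C^k$, consider the Sz.-Nagy isometric dilation
$$
S(x_0,x_1,\dots)=\big(\Gamma_1x_0,\ (I-\Gamma_1^*\Gamma_1)^{1/2}x_0,\ x_1,\ x_2,\dots\big).
$$
The map $P(x_0,x_1,\dots)=x_0$ satisfies $PS=\Gamma_1P$ and $PP^*=I$. For a polynomial matrix $V=\sum_iV_i\lambda^i$ and a bounded operator $W$ from $\mathcal H$ to a compatible space, write
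$$
V\star W=\sum_iV_iWS^i .
$$
Then $(VV')\star W=V\star(V'\star W)$, and $\mathcal R\star(U_1P)=\Delta_1P$.

Factor $d=d_0d_1$ into monic polynomials, where $d_0$ contains exactly the boundary zeros. By root separation and Cauchy's estimate, the partial-fraction coefficients of $1/d_0$ are at most $\kappa$ in modulus. Lemma 4 therefore gives $\|d_0(\Gamma_1)^{-1}\|\le\kappa\delta^{-r}$.

Since $S$ is an isometry, $\|(S-\alpha I)x\|\ge|1-|\alpha||\,\|x\|$ for every $\alpha$. By Lemma 3(1), $d_1(S)$ has a left inverse $D$ of norm at most $\kappa$. Set
$$
\widetilde\Delta=\Delta_1\,d_0(\Gamma_1)^{-1}PD .
$$
Then $\widetilde\Delta\,d(S)=\Delta_1P$ and $\|\widetilde\Delta\|\le\kappa\sqrt\eta\,\delta^{-r}=\kappa\sqrt\delta$. Lemma 3(3) yields
$$
\mathcal R\star(N\star\widetilde\Delta)=T\star(\Delta_1P)=(T\mathcal R)\star(U_1P)=\Delta_1P .
$$
Hence $U_1'=U_1P-N\star\widetilde\Delta$ satisfies
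$$
\|U_1'-U_1P\|\le\kappa\sqrt\delta,\qquad E_-U_1'=E_+U_1'S . \tag{5}
$$

*Step 4: Assembly.* Put $Z''=U_1'U_1'^*+\sum_{j>k}u_j'u_j'^*$. Equations (4) and (5), with $SS^*\preceq I$, give
$$
E_-Z''E_-^\top\preceq E_+Z''E_+^\top,\qquad\|Z-Z''\|\le\kappa\sqrt\delta .
$$
The entrywise real part $Z'$ of $Z''$ has all the required properties. ∎

**Corollary 6** (Bounded storage). *Let $Q\in\mathbb S^m$ and $X_-\in\mathbb S^n$ be real matrices of norm at most $\beta$, where $\beta\ge1$. Suppose some $X\succeq X_-$ satisfies $\mathcal L^*(X)\preceq Q$. Then for every $t\in(0,1]$ there is $X'\succeq X_-$ with*
$$
\mathcal L^*(X')\preceq Q+tI,\qquad\|X'\|\le\kappa\,\beta^{4r+2}\,t^{-(4r+1)} .
$$

*Proof.* After replacing $Q$ by $Q-\mathcal L^*(X_-)$, we may assume $X_-=0$ and $\|Q\|\le\kappa\beta$. Let $\nu=4r+2$ and $\eta(Z)=\max\{0,-\lambda_{\min}(\mathcal L(Z))\}$. For $R>0$, the minimax theorem gives
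$$
\min_{X'\succeq0,\ \operatorname{tr}X'\le R}\lambda_{\max}\big(\mathcal L^*(X')-Q\big)
=\max_{Z\succeq0,\ \operatorname{tr}Z=1}\big(-\langle Q,Z\rangle-R\,\eta(Z)\big). \tag{6}
$$
Given $Z$, take $Z'$ from Theorem 5. Since $\langle Q,Z'\rangle\ge\langle X,\mathcal L(Z')\rangle\ge0$, we have $-\langle Q,Z\rangle\le b\,\eta(Z)^{1/\nu}$ with $b=\kappa\beta$.

Choose $R=b^\nu t^{1-\nu}$. For each $\eta\ge0$, either $b\eta^{1/\nu}\le t$ or $R\eta\ge b\eta^{1/\nu}$. Thus (6) is at most $t$. Finally, $\kappa^\nu$ is again of the form $\kappa$, because $r\le n$. ∎

## IV. Bounded near-optimal points of the convex lift

The lift contains two dissipation inequalities. Vectors in $\ker\mathcal U$ have the form $\psi=(p,0,w,v)$ with $B_2^\top p+D_{12}^\top v=0$, and for them
$$
\psi^\top\mathcal M_0\psi=2p^\top X(A^\top p+C_1^\top v)+2w^\top(B_1^\top p+D_{11}^\top v)-\gamma\|(w,v)\|^2. \tag{7}
$$
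Vectors in $\ker\mathcal V$ have the form $\psi=(0,x,w,v)$ with $C_2x+D_{21}w=0$, and for them
$$
\psi^\top\mathcal M_0\psi=2x^\top Y(Ax+B_1w)+2v^\top(C_1x+D_{11}w)-\gamma\|(w,v)\|^2. \tag{8}
$$
Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto these kernels, and put
$$
\begin{aligned}
E_1&=[I\ \ 0\ \ 0\ \ 0]\,\Pi_1,&G_1&=[A^\top\ \ 0\ \ 0\ \ C_1^\top]\,\Pi_1,\\
E_2&=[0\ \ I\ \ 0\ \ 0]\,\Pi_2,&G_2&=[0\ \ A\ \ B_1\ \ 0]\,\Pi_2 .
\end{aligned}
$$
These matrices have polynomial bit length by (A1). With the corresponding maps $\mathcal L_i^*$, equations (7) and (8) become
$$
\Pi_1\mathcal M_0\Pi_1=\mathcal L_1^*(X)-Q_1(\gamma),\qquad\Pi_2\mathcal M_0\Pi_2=\mathcal L_2^*(Y)-Q_2(\gamma), \tag{9}
$$
where $\|Q_i(\gamma)\|\le\kappa(1+|\gamma|)$. From now on, $r\le n$ is the larger of the two boundary indices. Under $s=(1-\lambda)/(1+\lambda)$, it measures the order of the plant's zeros on the imaginary axis and at infinity.

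**Definition 7** (Margin). A triple $(X,Y,\gamma)$ has *margin* $\mu\in\mathbb R$ if $\mathcal W(X,Y)\succeq\mu I$ and $\psi^\top\mathcal M_0\psi\le-\mu\|\psi\|^2$ for all $\psi\in\ker\mathcal U\cup\ker\mathcal V$.

A convex combination of triples has the same convex combination of their margins.

**Lemma 8** (Reference point). *There is a triple $(X_0,Y_0,\gamma_0)$ of norm at most $\kappa$, with margin $1$ and $\gamma_0\ge1$.*

*Proof.* We first obtain a stabilizing state feedback by Bass's method. In a rational Kalman basis, let $(A_c,B_c)$ be the controllable part of $(A,B_2)$. Choose an integer $\alpha$ with $\|A_c\|<\alpha\le\kappa$, and solve
$$
(A_c+\alpha I)W+W(A_c+\alpha I)^\top=2B_cB_c^\top .
$$
Then $W\succ0$, and $-B_c^\top W^{-1}$ stabilizes $(A_c,B_c)$. By (A1), this gives $F_0$ of polynomial bit length with $A_0=A+B_2F_0$ Hurwitz.

The solution $\bar X\succ0$ of $A_0\bar X+\bar XA_0^\top=-I$ and its inverse have norm at most $\kappa$. Take $X_0=c\bar X\succeq2I$ with $2\le c\le\kappa$. On $\ker\mathcal U$,
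$$
A^\top p+C_1^\top v=A_0^\top p+(C_1+D_{12}F_0)^\top v .
$$
So (7) is at most $-2\|p\|^2+\kappa\|p\|\|(w,v)\|+(\kappa-\gamma)\|(w,v)\|^2$. This is at most $-\|\psi\|^2$ once $\gamma\ge1+\kappa+\kappa^2/4$. The dual construction gives $Y_0\succeq2I$ and handles (8). Finally, $\mathcal W(X_0,Y_0)\succeq I$. ∎

**Lemma 9** (Decoupling). *Let $0<t\le1$, $X,Y\succeq tI$ and $X\succeq Y^{-1}$. There is $\Lambda$ with $Y^{-1}\preceq\Lambda\preceq X$ and $(t/2)I\preceq\Lambda\preceq(3/t)I$.*

*Proof.* Let $D=X-Y^{-1}$, and obtain $D'$ by truncating the eigenvalues of $D$ at $2/t$. Set $\Lambda=Y^{-1}+D'$. Only the lower bound $t/2$ needs proof.

Split $v=v_1+v_2$ along the eigenspaces of $D$ with eigenvalues at most $2/t$ and greater than $2/t$. Using $v^\top Y^{-1}v\ge\frac12v_1^\top Y^{-1}v_1-v_2^\top Y^{-1}v_2$, we get
$$
v^\top\Lambda v\ge\tfrac12v_1^\top Xv_1+t^{-1}\|v_2\|^2\ge\tfrac t2\|v\|^2 .\qquad∎
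$$

**Lemma 10** (Quantitative elimination). *Suppose $(X,Y,\gamma)$ has margin $\mu\in(0,1]$ and norm at most $\beta$, where $\beta\ge1$. Then some $\Theta$ with $\|\Theta\|\le\kappa\beta^2/\mu$ satisfies $\mathcal M(X,Y,\Theta,\gamma)\preceq-(\mu/2)I$.*

*Proof.* Let $\Psi=\mathcal M_0+(\mu/2)I$, so that $\|\Psi\|\le b:=\kappa\beta$. For $\psi=\psi_0+\psi_1$ with $\psi_0\in\ker\mathcal U$ and $\psi_1\perp\ker\mathcal U$,
$$
\psi^\top\Psi\psi\le-\tfrac\mu4\|\psi_0\|^2+(b+4b^2/\mu)\|\psi_1\|^2 .
$$
Thus $\Psi-\rho\,\mathcal U^\top\mathcal U\prec0$ for $\rho=(1+b+4b^2/\mu)\|\mathcal U^+\|^2$.

The elimination lemma [13] states that $\Phi+U^\top\Theta V+V^\top\Theta^\top U\prec0$ is solvable exactly when $\Phi$ is negative definite on $\ker U$ and on $\ker V$. Apply it with $\Phi=\operatorname{diag}(\Psi,-\rho I)$, $U=[\mathcal U\ \ I]$ and $V=[\mathcal V\ \ 0]$. A Schur complement gives
$$
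\Psi+\mathcal U^\top\Theta\mathcal V+\mathcal V^\top\Theta^\top\mathcal U+\rho^{-1}(\Theta\mathcal V)^\top\Theta\mathcal V\prec0 .
$$
This proves the matrix inequality. It also shows that $\sigma=\|\Theta\mathcal V\|$ satisfies $\sigma^2/\rho\le b+2\|\mathcal U\|\sigma$, so $\sigma\le\kappa\beta^2/\mu$. Replace $\Theta$ by $\Theta\mathcal V\mathcal V^+$. ∎

Lemmas 8 and 10 and Proposition 2 show that $J^\star\le\gamma_0$. We can now prove the central size estimate.

**Theorem 11** (Bounded near-optimal certificates). *Under Assumption 1, for every $\varepsilon\in(0,1]$ there is $z_\varepsilon\in\mathcal F_{\rm str}$ with $\gamma(z_\varepsilon)\le J^\star+\varepsilon$, at which*
$$
\mathcal W\succeq\frac\varepsilon\kappa I,\qquad\mathcal M\preceq-\frac\varepsilon\kappa I,\qquad
\|z_\varepsilon\|\le\kappa\,\varepsilon^{-(16r+7)},\qquad\|K_I(z_\varepsilon)\|\le\kappa\,\varepsilon^{-(32r+15)} .
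$$

*Proof.* Let $t\in(0,1]$. By Proposition 2, some triple $(X,Y,\gamma)$ has margin $0$, $X\succ Y^{-1}\succ0$ and $\gamma=J^\star+t\le\kappa$. We have no bound on $X$ or $Y$.

Put $X_1=X+tI$ and $Y_1=Y+tI$. At $(X_1,Y_1,\gamma)$, both matrices in (9) are at most $\kappa_1tI$. Lemma 9 gives $\Lambda$ with
$$
X_1\succeq\Lambda,\qquad Y_1\succeq\Lambda^{-1},\qquad\|\Lambda\|,\ \|\Lambda^{-1}\|\le3/t .
$$
Apply Corollary 6 to each inequality separately, with $Q=Q_i(\gamma)+\kappa_1tI$, $\beta=\kappa/t$, and lower bounds $\Lambda$ and $\Lambda^{-1}$. We obtain
$$
X_2\succeq\Lambda,\qquad Y_2\succeq\Lambda^{-1},\qquad\|X_2\|,\ \|Y_2\|\le\kappa\,t^{-(8r+3)} .
$$
Since $\mathcal W(X_2,Y_2)\succeq\mathcal W(\Lambda,\Lambda^{-1})\succeq0$, the triple $(X_2,Y_2,\gamma)$ has margin $-\kappa_2t$, where $\kappa_2=\kappa_1+1$.

Choose $t=\varepsilon/(1+2\kappa_2\gamma_0)$. Form the convex combination that gives weight $2\kappa_2t\le1$ to the reference point. It has margin $t$, norm at most $\kappa t^{-(8r+3)}$, and level at most
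$$
J^\star+t+2\kappa_2t\gamma_0=J^\star+\varepsilon .
$$
Lemma 10 completes it to a point $z_\varepsilon$ with $\mathcal M\preceq-(t/2)I$ and $\|\Theta\|\le\kappa t^{-(16r+7)}$.

At this point, $\mathcal W\succeq tI$ implies $X\succeq tI$ and $Y-X^{-1}\succeq tI$. Hence $\|(I-YX)^{-1}\|\le t^{-2}$. The three factors in (1) therefore have norms at most $\kappa t^{-(8r+3)}$, $\kappa t^{-(16r+7)}$ and $\kappa t^{-(8r+5)}$. ∎

These points can serve as comparison points in the segment argument of [1, Sec. IV]. Here $\partial J$ is the Clarke subdifferential.

**Corollary 12** (Global gap on the exact slice). *Let $z\in\mathcal F$ satisfy $K=K_I(z)\in\mathcal C$ and $\gamma(z)=J(K)$. If $g:=\|DK_I(z)\|\operatorname{dist}(0,\partial J(K))\le1$, then*
$$
J(K)-J^\star\le\|z\|\,g+\kappa\,g^{1/(16r+8)} .
$$

*Proof.* For $0<t\le1$, the point $z+t(z_\varepsilon-z)$ is strict, so its controller has cost at most $J(K)+t(\gamma(z_\varepsilon)-J(K))$. The function $J$ is a norm composed with a smooth map, hence locally Lipschitz and subdifferentially regular [6, Prop. 1]. With $V=DK_I(z)[z_\varepsilon-z]$, this gives
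$$
-g\,\|z_\varepsilon-z\|\le J'(K;V)\le\gamma(z_\varepsilon)-J(K).
$$
Therefore $J(K)-J^\star\le\varepsilon+g\|z\|+g\kappa\varepsilon^{-(16r+7)}$. Take $\varepsilon=g^{1/(16r+8)}$, or let $\varepsilon\downarrow0$ if $g=0$. ∎

## V. Polynomial-time synthesis and exact feasibility

### A. Bisection without an exact oracle

**Theorem 13** (Polynomial-time synthesis). *There is a deterministic algorithm that, given a plant satisfying Assumption 1 and an accuracy $\varepsilon=2^{-k}$ with $k\in\mathbb N$, runs in time polynomial in $\ell$ and $k$. It returns a rational point $z\in\mathcal F_{\rm str}$ and the rational full-order controller $K=K_I(z)\in\mathcal C$, with*
$$
J^\star\le J(K)<\gamma(z)\le J^\star+\varepsilon .
$$

*Proof.* Fix one $\kappa=2^{p(\ell)}$ that is valid in Theorem 11 and also bounds $\gamma_0$ and the Lipschitz constants of $\mathcal W$ and $\mathcal M$. Set
$$
R=\kappa(2/\varepsilon)^{16n+7},\qquad\mu=\varepsilon/(4\kappa).
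$$
For a rational level $g$, let $\mathcal S_g$ be the compact convex set of all $(X,Y,\Theta)$ with entries in $[-R-1,R+1]$ and
$$
\mathcal W(X,Y)\succeq\mu I,\qquad\mathcal M(X,Y,\Theta,g)\preceq-\mu I .
$$
Raising the level decreases $\mathcal M$. So, by Theorem 11 at accuracy $\varepsilon/2$, the set $\mathcal S_g$ contains a ball of radius $\mu/\kappa$ whenever $g\ge J^\star+\varepsilon/2$.

The set $\mathcal S_g$ has an exact polynomial-time separation routine. Symmetric Gaussian elimination either verifies that a rational symmetric matrix is positive semidefinite or returns a rational vector on which its quadratic form is negative. Such a vector gives a violated linear inequality.

The central-cut ellipsoid method [18, Thm. 3.2.1] then either finds a rational point of $\mathcal S_g$ or certifies that $\mathcal S_g$ has less volume than this ball. Its running time is polynomial in $\ell$, $\log R$, $\log(\kappa/\mu)$ and the bit length of $g$. In the second case, $g<J^\star+\varepsilon/2$.

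At $g=\kappa+1$ this test must return a point. Bisect $[0,\kappa+1]$, lowering the upper endpoint when a point is found and raising the lower endpoint otherwise. The upper endpoint always has a strict certificate, and the lower endpoint is always below $J^\star+\varepsilon/2$. After $O(k+\log\kappa)$ tests, the interval has length at most $\varepsilon/2$.

Return the certificate at the upper endpoint and evaluate (1) in rational arithmetic. Proposition 2 gives the stated inequalities. ∎

### B. Hardness of exact feasibility

As in [1], let $\mathrm{Feas}(\gamma)$ and $\mathrm{StrictFeas}(\gamma)$ ask whether $\mathcal F$ and $\mathcal F_{\rm str}$, respectively, contain a point of level $\gamma$. The algorithm above never decides these questions exactly.

The *sum-of-square-roots problem* asks whether $\sum_{i=1}^k\sqrt{a_i}\le\tau$, for positive integers $a_1,\dots,a_k,\tau$ given in binary. Whether it is solvable in polynomial time is a long-standing question [22].

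**Theorem 14** (Exact feasibility). *The sum-of-square-roots problem reduces in polynomial time to each of $\mathrm{Feas}$ and $\mathrm{StrictFeas}$ at a rational level. This holds even for regular plants with one disturbance and one measurement.*

*Proof.* If all $a_i$ are squares, decide the instance directly. Otherwise the sum is irrational, so it differs from $\tau$.

By binary expansion, every positive integer can be written efficiently as a sum of logarithmically many integer squares. Put $\sigma=\sum_{i\le k}(a_i+1)$ and write $\sigma^2+2\tau-\sigma=\sum_jc_j^2$. Let $b_i=a_i-1$ for $i\le k$. For each $j$, append an index $i$ with $a_i=1$ and $b_i=2c_j$. Choose integer vectors $g_i$ with $\|g_i\|^2=a_i$, and consider
$$
\dot x_0=x_0+b^\top u,\qquad\dot x_i=-x_i+u_i,\qquad y=x_0+w,\qquad z_{p,i}=(u_i-x_i,\ g_ix_i).
$$
Since $b\ne0$, Assumption 1 holds. The matrix $D_{12}$ is injective, $D_{21}=1$, and neither channel has an imaginary-axis zero.

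The transfer matrix from $u$ to $y$ is $P=b^\top/(s-1)$. For a controller transfer matrix $K$, let $S=(1-PK)^{-1}$. Internal stability means that $S$, $KS$, $SP$ and $KSP$ are stable. Writing $KS=\frac{s-1}{s+1}h$, we have
$$
KSP=\frac{hb^\top}{s+1},\qquad S=1+\frac{b^\top h}{s+1}.
$$
Stabilizing controllers therefore correspond exactly to the proper stable rational vectors $h$ with $b^\top h(1)=-2$.

The cost is $\|Wh\|_\infty$, where $W=\operatorname{diag}\big((s+\sqrt{a_i})/(s+1)\big)$ is stable with a proper stable inverse. By the maximum principle, its minimum is $2/\|W(1)^{-1}b\|$, attained with $Wh$ constant. Hence
$$
(J^\star)^{-2}=\sum_i\frac{b_i^2}{(1+\sqrt{a_i})^2}
=\sum_{i\le k}(\sqrt{a_i}-1)^2+\sum_jc_j^2
=\sigma^2+2\Big(\tau-\sum_{i\le k}\sqrt{a_i}\Big).
$$
Thus $J^\star<1/\sigma$ on yes-instances and $J^\star>1/\sigma$ on no-instances. By Proposition 2, either predicate at level $1/\sigma$ decides the instance. ∎

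## VI. A lower bound for full-order policy search

We finally show that the exponent in the controller bound of Theorem 11 must grow linearly with $n$ in the worst case. For $n\ge2$, consider
$$
\dot x_1=-x_1+w+u,\qquad\dot x_j=-x_j+x_{j-1}\ \ (2\le j\le n),\qquad z_p=(x_1,x_n),\qquad y=x_n . \tag{10}
$$
This plant is singular, but it satisfies all the controllability and observability assumptions of [1], [6]. The inactive controller $K_0=\operatorname{diag}(0,-I)$ is stabilizing and has cost $\sqrt2$.

We use the total nonnegativity of the infinite Hurwitz matrix [23]. If $\sum_kh_ks^{N-k}$ is monic and Hurwitz, and $h_k=0$ for $k>N$, its $2\times2$ minors give
$$
h_{i+2j}\,h_k\le h_i\,h_{k+2j}\qquad(0\le k\le i,\ j\ge0). \tag{11}
$$

**Theorem 15** (Necessary controller size). *The plant (10) has $J^\star=0$. If $0<\varepsilon\le1/(44n)$, every full-order $K\in\mathcal C$ with $J(K)\le\varepsilon$ satisfies*
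$$
\|K\|\ge R_\varepsilon:=\frac{(2\varepsilon)^{-n/3}}{3n}-1 .
$$

*Proof.* Put $p=s+1$. Write the controller transfer function as $b/a$, where $a=\det(sI-A_K)$. The closed-loop characteristic polynomial is $\chi=ap^n-b$. With $S=ap^n/\chi$, the closed-loop transfer matrix has entries $S/p$ and $S/p^n$.

For $\tau>0$, polynomial division by $p^n$ gives a full-order controller with $\chi=(p+\tau)^{2n}$. Then $S=S_1(p/\tau)$, where $S_1$ is a fixed proper stable function with a zero of order $n$ at the origin. The cost is $O(1/\tau)$ as $\tau\to\infty$, so $J^\star=0$.

For the lower bound, let $K\in\mathcal C$ and expand $b=\sum_j\beta_jp^{n-j}$ and $a=\sum_j\alpha_jp^{n-j}$. Then
$$
\beta_0=D_K,\qquad\beta_1=D_K\alpha_1+C_KB_K,\qquad\beta_2=D_K\alpha_2+C_KB_K\alpha_1+C_K(A_K+I)B_K .
$$
Since $|\alpha_j|\le\binom nj(1+\|K\|)^j$, these three coefficients have modulus at most $(n+1)^2(1+\|K\|)^3$. Set $\rho=1/(2\varepsilon)\ge22n$, and suppose that $\|K\|<R_\varepsilon$. Then
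$$
|\beta_0|,\ |\beta_1|,\ |\beta_2|\le\rho^n/10 . \tag{12}
$$

Write $\chi=\sum_kh_ks^{2n-k}=\sum_k\tilde h_kp^{2n-k}$, and put $c_k=h_k\rho^{-k}\ge0$ and $\tilde c_k=\tilde h_k\rho^{-k}$. Substituting $s=p-1$ gives
$$
|\tilde c_k-c_k|\le\sum_{i=1}^k\binom{2n-k+i}{i}\rho^{-i}c_{k-i}\le\sum_{i=1}^k11^{-i}c_{k-i}. \tag{13}
$$
Let $c_*=\max_{k\le n}c_k\ge c_0=1$, and set $\Sigma=\sum_kc_k$ and $\Sigma_0=\sum_{k\le n}c_k$.

For $j=1,2$ we have $\tilde h_{n+j}=-\beta_j$, so $|\tilde c_{n+j}|\le1/40$ by (12). Applying (13) first at $k=n+1$ and then at $k=n+2$ gives
$$
c_{n+1},\ c_{n+2}\le\frac1{40}+\frac{c_*}{10}\le\frac{c_*}8 .
$$
Inequality (11) also holds for the $c_k$. Use it with $k\le n$ attaining $c_*$ and $i\in\{n+1,n+2\}$, and sum over $j$. This gives
$$
\Sigma-\Sigma_0\le\frac{c_{n+1}+c_{n+2}}{c_*}\,\Sigma\le\frac\Sigma4 .
$$
Now evaluate $S$ at $p=\rho$. By (12), (13) and $\Sigma_0\ge1$,
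$$
S=\frac{\sum_{k\le n}\tilde c_k+\beta_0\rho^{-n}}{\sum_k\tilde c_k}
\ge\frac{0.9\,\Sigma_0-0.1}{1.1\,\Sigma}\ge\frac{0.8\cdot0.75}{1.1}>\frac12 .
$$
The point $s=\rho-1$ lies in the right half-plane. The maximum principle therefore gives $J(K)>1/(2\rho)=\varepsilon$. ∎

The bound applies to every full-order realization, so no choice of gauge avoids it.

**Corollary 16** (Iteration counts and slice constants). *Consider the plant (10) and let $0<\varepsilon\le1/(44n)$.*

1. *A full-order method that starts at $K_0$ and satisfies $\|K_{j+1}\|\le\|K_j\|+\delta$ needs at least $(R_\varepsilon-\sqrt n)/\delta$ iterations to reach an $\varepsilon$-optimal iterate. For $\delta\le1$ and $\varepsilon=1/(44n)$, this is $n^{\Omega(n)}$.*
2. *Let $\mathcal Z\subset\mathcal F$ be compact and convex. Suppose it contains $z_0$ and a point whose controller is $\varepsilon$-optimal. Then the slice constant of [1] satisfies*
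$$
C_{\mathcal Z}:=\operatorname{diam}(\mathcal Z)\,\sup_{z\in\mathcal Z}\|DK_I(z)\|\ge R_\varepsilon-\|K_I(z_0)\| .
$$

*Proof.* Part 1 follows by summing the increments. For part 2, the mean-value inequality gives $\|K_I(z)-K_I(z_0)\|\le C_{\mathcal Z}$ for all $z\in\mathcal Z$. ∎

Part 1 covers Goldstein-type methods with step length $\delta$, including interpolated normalized gradient descent [24]. It remains valid if norm-reducing changes of realization are inserted between steps. It does not cover unbounded steps, higher-order controllers or other parameterizations.

## VII. Conclusion

We proved that full-order $H_\infty$ output-feedback synthesis can be solved to additive accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, for every stabilizable and detectable rational plant. The reason is that the convex lift always contains near-optimal points of singly exponential size. In the worst case, near-optimal controllers are themselves exponentially large, which rules out polynomial iteration bounds for full-order policy search with bounded steps. Exact feasibility is at least as hard as comparing a sum of square roots with an integer.

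The algorithm is model-based and is not intended to be fast in practice. Further questions include the best exponents in Theorem 11, whether extra controller states always remove the exponential growth in $n$, and whether a model-free method can match Theorem 13 on singular plants.
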